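# Choosing the Ground Metric in Wasserstein Portfolio Optimization: Coverage, Transport Potentials and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein-robust model charges each portfolio a price: the radius times the dual norm of its weights. We determine the smallest price compatible with a simultaneous out-of-sample guarantee. Fix the covariance matrix and a prior distribution over portfolios, and transport the Gaussian estimation error optimally onto the prior. A symmetrized sublevel set of the Brenier potential defines a ground metric. For Gaussian returns, the resulting ambiguity set bounds every law-invariant risk measure of every portfolio with probability $1-\delta$. Any ground metric that bounds even the expected losses can undercut its price by more than $c_\delta+t$ standard errors only on a set of prior mass at most $e^{-t^2/8}$. The constant $c_\delta$ depends only on $\delta$, whereas the price can be of order $\sqrt n$ with $n$ assets.

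The result extends, with a multiplicative error, to normal variance mixtures and, in large samples, to i.i.d. returns with finite fourth moments. For Gaussian returns and Lipschitz risk measures, we prove minimax lower bounds for arbitrary data-driven risk bounds and selection rules, which match up to a factor depending only on the risk measure. For Gaussian returns with bounded variances and unknown correlations, a sorted-$\ell_1$ penalty is optimal among permutation-invariant choices, up to an additive constant, at every long-only portfolio.

**Keywords:** Portfolio optimization; Distributionally robust optimization; Wasserstein metric; Ground metric; Optimal transport; Expectile risk measure

## 1. Introduction

The portfolio model of Markowitz (1952) takes the return distribution as given. In practice it is estimated, and an optimizer favors the portfolios whose risk the sample happens to understate. Wasserstein distributionally robust optimization responds by evaluating each portfolio under the worst distribution in a ball around the empirical measure (Mohajerin Esfahani and Kuhn, 2018). The ball is specified by a radius $\rho$ and a norm on return vectors, called the ground metric.

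For a portfolio $x$, these two inputs act only through $\rho\|x\|_*$, where $\|\cdot\|_*$ is the dual norm (Pflug et al., 2012; Wu et al., 2022). Yadav and Mehra (2026) show how much this matters in a mean–expectile model. Past a critical radius, the $\ell_\infty$ ground metric leads to concentration and the $\ell_1$ metric to diversification. They conclude that the metric is a modeling decision. Their analysis describes the effect of each choice and leaves open which one should be made.

The radius has been studied extensively for a given metric. Blanchet et al. (2022) calibrate it asymptotically. Finite-sample guarantees at or near the rate $N^{-1/2}$ in the sample size $N$ are given by Gao (2023), Wu et al. (2022), Montiel Olea et al. (2022) and Boedihardjo (2025). For Gaussian data, sharp constants come from the inequality of Gordon (1985). Montanari and Zhou (2022) use it for projections over the Euclidean sphere. Zhou et al. (2022) use it to convert any upper envelope of a linear Gaussian process into a generalization bound.

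Work on the metric itself has mainly proposed ways of fitting it. Blanchet et al. (2019) and Ohnemus et al. (2025) learn costs of Mahalanobis type, and Zhou et al. (2026) adapt the cost through a calibration map. Optimality theorems for ambiguity sets concern other settings, such as large deviations (Van Parys et al., 2021) and Bayesian guarantees (Gupta, 2019). We know of no result that identifies the least conservative ground metric among all norms.

No metric is best for every portfolio, since any one portfolio can be given a low price at the expense of the others. We therefore let the investor specify a prior over portfolios. The prior has no effect on the validity of the guarantee. Once it is fixed, one metric is nearly best portfolio by portfolio, outside a set of exponentially small prior mass.

The argument has two antecedents. One is the competitive optimality of Shannon codes (Cover, 1991). The other is Fernique's study of couplings between a Gaussian process and a random index, recently developed by Liu (2025) and van Handel (2025). That work controls the value of the coupling problem, which here is the average price. We use its dual potential pointwise. Prior-dependent chaining upper bounds appear in Audibert and Bousquet (2007).

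**Contributions**

1. We give a coverage criterion for arbitrary ground metrics (Theorem 1). For Gaussian returns it is necessary and sufficient up to an additive constant, for all $n$ and $N$. With a multiplicative error, it also holds for normal variance mixtures and, in large samples, for i.i.d. returns with finite fourth moments.

2. In these models, with known covariance, we construct a ground metric for each prior and prove a matching pointwise lower bound (Theorem 2). For Gaussian returns we also compare it with arbitrary data-driven procedures (Theorem 3).

3. We derive four structural results: a formula for the optimal price up to constants, the prior implied by a given metric, a polynomial gap for Mahalanobis metrics, and finite-sample validity for sub-Gaussian returns after a constant inflation of the radius (Propositions 1–4).

4. For long-only portfolios, we give an explicit metric that needs only a bound on the variances. It is optimal among permutation-invariant metrics, up to errors of the same kind (Theorem 4).

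Section 2 sets up the model and Section 3 states the main theorems. Section 4 gives the structural results, Section 5 treats long-only portfolios, and Section 6 concludes. All proofs are in Appendix A.

## 2. Model construction

### 2.1. Notations and definitions

We observe return vectors $\xi_1,\dots,\xi_N\in\mathbb R^n$ with common law $F$, mean $\mu$ and positive definite covariance $\Sigma$. The empirical law is $\hat F$ and the sample mean is $\hat\mu$. For a law $Q$ on $\mathbb R^n$, let $Q_x$ be the law of the loss $-\xi^\top x$. Put
$$
\sigma(x)=(x^\top\Sigma x)^{1/2},\qquad S=\{x:\sigma(x)=1\},\qquad |z|_\Sigma=\sup_{x\in S}z^\top x .
$$
Throughout, $G\sim\mathcal N(0,\Sigma)$, the vector $h$ is standard Gaussian in $\mathbb R^N$, and $\delta\in(0,\frac14]$. The letter $C$, with or without a subscript, denotes a universal constant.

### 2.2. Wasserstein ambiguity sets and coverage

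A norm $\|\cdot\|$ and a radius $\rho>0$, fixed before sampling, define the ball $\mathcal P=\{Q:W_1(Q,\hat F)\le\rho\}$ of laws on $\mathbb R^n$.

**Lemma 1 (Projection; see Wu et al., 2022).** *The set $\{Q_x:Q\in\mathcal P\}$ is the one-dimensional $W_1$ ball of radius $\rho\|x\|_*$ around $\hat F_x$.*

**Definition 1 (Price and validity).** The *price* of the ball is
$$
p(x)=\sqrt N\,\rho\,\|x\|_*,\qquad x\in S .
$$
The ball is *valid* if, with probability at least $1-\delta$,
$$
W_1(\hat F_x,F_x)\le\rho\|x\|_*\quad\text{for all }x\in\mathbb R^n. \tag{1}
$$
It *certifies the mean on* a nonempty set $A$ if, with probability at least $1-\delta$, we have $(\hat\mu-\mu)^\top x\le\rho\|x\|_*$ for all $x\in A$.

The price is measured in standard errors of the sample mean. By Lemma 1, a lower price gives a worst-case value that is no larger, whatever the law-invariant risk measure $R$.

On the event (1), $R(F_x)\le\sup_{Q\in\mathcal P}R(Q_x)$ for all $R$ and $x$ at once. The portfolio, the constraints and the risk measure may therefore be chosen after seeing the data. Certifying the mean asks for this inequality only for the expected loss and only on $A$, so it follows from validity.

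### 2.3. Return models

Unless stated otherwise, one of the following models is in force. Each supplies constants $\eta\in[0,\frac12]$ and $d\ge0$.

**Model A (normal variance mixtures; all $n$ and $N$).** Here $\xi_i=\mu+V_iG_i$, where the $G_i$ are independent copies of $G$. The volatilities $V_i\ge0$ are identically distributed, satisfy $\mathbb EV_1^2=1$, and are jointly independent of $(G_i)$. Their serial dependence is arbitrary. Let $H$ be the law of $V_1h_1$, with $h$ independent of $V$, and put
$$
\bar V=\Big(\frac1N\sum_iV_i^2\Big)^{1/2},\qquad r_V(u)=\sqrt N\,W_1\Big(\frac1N\sum_i\delta_{V_iu_i},\,H\Big),
$$
where $\delta_y$ is the Dirac measure at $y$. The constants are required to satisfy
$$
\mathbb P\big(|\bar V-1|\le\eta,\ \ \mathbb E[r_V(h)\mid V]\le d\big)\ge1-\delta/2. \tag{2}
$$

**Model B (finite fourth moments; large samples).** The $\xi_i$ are i.i.d., and $\mathbb E(x^\top(\xi_1-\mu))^4\le M^2$ for all $x\in S$. The constant $\eta\in(0,\frac12]$ is arbitrary, $d=C_0M/\sqrt\eta$, and $N\ge N_0(F,\delta)$. Both $C_0$ and $N_0$ are fixed in the proof of Theorem 1.

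In either model we set
$$
c=d+\sqrt{2\log(2/\delta)} .
$$

**Remark 1.** Condition (2) involves only the scalar volatility process, and not $n$ or $\Sigma$. For Gaussian returns it holds with $\eta=0$ and $d=\sqrt\pi$. For i.i.d. volatilities with finite fourth moment and fixed $\delta$, it holds with $\eta=O(N^{-1/2})$ and $d=O(1)$. This includes Student returns with more than four degrees of freedom.

## 3. Coverage criterion and the optimal ground metric

### 3.1. The coverage criterion

**Definition 2 (Deficit).** For $b:S\to[0,\infty]$ not identically infinite, let
$$
\phi_b(z)=\sup_{x\in S}\,[z^\top x-b(x)],\qquad \Delta(b)=\mathbb E\,\phi_b(G).
$$
We call $\Delta(b)$ the *deficit* of $b$. We write $\Delta_A(b)$ when the supremum is restricted to $A\subseteq S$.

The function $\phi_b$ is convex and $1$-Lipschitz for $|\cdot|_\Sigma$. Adding a constant to $b$ lowers its deficit by that constant. The next lemma is a form of the Gordon argument recalled in Section 1.

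**Lemma 2 (Comparison).** *Let $r:\mathbb R^N\to\mathbb R$ be $1$-Lipschitz for the Euclidean norm, and let $b:S\to[0,\infty)$ be continuous. For independent copies $G_i$ of $G$,*
$$
\mathbb E\sup_{x\in S}\big[r(G_1^\top x,\dots,G_N^\top x)-b(x)\big]\le\mathbb E\,r(h)+\Delta(b).
$$

**Theorem 1 (Coverage criterion).** *In Model A or B, consider a ball with price $p$.*

*(i) If it certifies the mean on $A\subseteq S$, then $\Delta_A\big(p/(1-\eta)\big)\le1$.*

*(ii) If $\Delta\big(p/(1+\eta)\big)\le-c$, then it is valid.*

For Gaussian returns the two conditions, with $A=S$, differ by $c+1$ standard errors. Covering the whole loss distribution of every portfolio thus costs only an additive constant more than covering the means.

### 3.2. The transport potential of a prior

A *prior* is a Borel probability measure $\nu$ on $S$. By Brenier (1991) and McCann (1995), there is a convex function $\phi$ such that $\nabla\phi(G)$ has law $\nu$, and its gradient is unique almost everywhere. Since $G$ has full support, $\phi$ is finite on $\mathbb R^n$. The normalization $\mathbb E\phi(G)=0$ makes it unique. The *potential* of $\nu$ is
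$$
\psi_\nu(x)=\sup_{z\in\mathbb R^n}\,[z^\top x-\phi(z)],\qquad x\in S .
$$

**Lemma 3 (Pointwise minimality).** *The function $\phi$ is $1$-Lipschitz for $|\cdot|_\Sigma$. The potential is nonnegative, finite $\nu$-almost everywhere, and has deficit zero. For every Borel $b$ as in Definition 2 and every $\theta>0$,*
$$
\int e^{\theta(\psi_\nu-b)}\,d\nu\le e^{\theta\Delta(b)+2\theta^2}. \tag{3}
$$
*In particular, $\nu\{\psi_\nu\ge b+\Delta(b)+t\}\le e^{-t^2/8}$ for all $t\ge0$.*

In the analogy with coding, $\Delta(b)\le0$ is Kraft's inequality and $\psi_\nu$ is the Shannon code length.

### 3.3. The optimal ground metric

Define the symmetric convex sets
$$
K(a)=\big\{z:\ \phi(z)\le a,\ \ \phi(-z)\le a,\ \ |z|_\Sigma\le\sqrt n+a\big\}.
$$
Let $\mathcal P_\nu$ be the Wasserstein ball of radius $(1+\eta)/\sqrt N$ whose ground norm has unit ball $K(c+3)$. Denote its price by $p_\nu$.

**Theorem 2 (Optimal ground metric).** *In Model A or B, the following hold for every prior $\nu$.*

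*(i) The ball $\mathcal P_\nu$ is valid, and for every $x\in S$,*
$$
p_\nu(x)\le(1+\eta)\big(\min\{\psi_\nu(x),\sqrt n\}+c+3\big).
$$

*(ii) Let $p$ be the price of any ball that certifies the mean on a Borel set of full $\nu$-measure. Then for all $t\ge0$,*
$$
\nu\big\{x:\ p(x)\le(1-\eta)(\psi_\nu(x)-1-t)\big\}\le e^{-t^2/8}.
$$

*(iii) For the same $p$ and every prior $\nu'$, with $\mathrm{KL}$ denoting relative entropy,*
$$
\int\psi_\nu\,d\nu'\le\frac1{1-\eta}\int p\,d\nu'+1+\sqrt{8\,\mathrm{KL}(\nu'\|\nu)} .
$$

For Gaussian returns, parts (i) and (ii) give
$$
p_\nu(x)\le p(x)+c+4+t\qquad\text{outside a set of prior mass at most }e^{-t^2/8}.
$$
Part (iii) shows that a misspecified prior costs only the square root of its relative entropy.

**Remark 2 (Examples).** If $\nu$ has atoms $x_1,\dots,x_m$ and no other mass, then $\phi(z)=\max_j[z^\top x_j-\psi_\nu(x_j)]$. Finding it is a semi-discrete transport problem. Now let $\Sigma=I$ and let $\nu$ be uniform on the equally weighted $k$-asset portfolios, scaled to lie in $S$. By symmetry, $\phi(z)$ is $k^{-1/2}$ times the sum of the $k$ largest coordinates of $z$, minus a constant.

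**Remark 3 (Estimated covariance).** Suppose the construction uses a matrix $\Sigma_0$ with $\beta^2\Sigma_0\preceq\Sigma\preceq\Sigma_0$, obtained for example from an independent pilot sample. The probability of a symmetric convex set under a centered Gaussian law decreases as the covariance increases (Anderson, 1955). Applied to $K(2)$, this shows that the proof of validity still works. Applied to (A.2) with $A=S$, it gives part (ii) for valid competitors, with $\beta(1-\eta)$ in place of $1-\eta$ and prices measured by $\Sigma_0$.

### 3.4. Comparison with arbitrary procedures

Let $R$ be a real-valued functional on integrable loss distributions that is cash-additive and $\Lambda$-Lipschitz for $W_1$. For $\mathrm{CVaR}_\alpha$ one has $\Lambda=1/(1-\alpha)$. For the mean–expectile objective $(1-\lambda)\mathbb E+\lambda e_\tau$ with $\tau\in[\frac12,1)$, one has $\Lambda=1+\lambda\kappa_\tau$, where $\kappa_\tau=(2\tau-1)/(1-\tau)$. Write
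$$
R_\mu(x)=R(F_x),\qquad U_\nu(x)=\sup_{Q\in\mathcal P_\nu}R(Q_x).
$$

A *risk bound* on a Borel set $A\subseteq S$ is a real Borel function $U$ of the sample and of $x$ such that
$$
\mathbb P_\mu\big(R_\mu(x)\le U(x)\text{ for all }x\in A\big)\ge1-\delta\quad\text{for every }\mu .
$$

A Borel function $B:S\to[0,\infty)$ is an *attainable regret* if the following holds. For every finite menu $A\subset S$ and every known cost $k:A\to\mathbb R$, some data-driven choice $\hat x\in A$ satisfies
$$
\mathbb E_\mu[R_\mu(\hat x)+k(\hat x)]\le R_\mu(x)+k(x)+B(x)/\sqrt N\quad\text{for all }\mu\text{ and }x\in A .
$$

**Theorem 3 (Minimax comparison).** *Let the returns be i.i.d. $\mathcal N(\mu,\Sigma)$ with $\Sigma$ known, and let $t\ge0$.*

*(i) The worst-case value $U_\nu$ is a risk bound on $S$, and for all $\mu$ and $x\in S$,*
$$
\mathbb P_\mu\Big(\sqrt N\,[U_\nu(x)-R_\mu(x)]>\Lambda(\psi_\nu(x)+c+5+t)\Big)\le e^{-t^2/2}.
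$$
*If $U$ is any risk bound on a set of full $\nu$-measure, and $X\sim\nu$ is independent of the sample, then*
$$
\inf_\mu\mathbb P_\mu\Big(\sqrt N\,[U(X)-R_\mu(X)]\le\psi_\nu(X)-2-t\Big)\le2\delta+e^{-t^2/10}.
$$

*(ii) Minimizing $U_\nu+k$ attains the regret $\Lambda(p_\nu+3)\le\Lambda(\psi_\nu+c+6)$. Every attainable regret $B$ satisfies*
$$
\nu\big\{(2+\sqrt2)B\le\psi_\nu-t\big\}\le e^{-t^2/8}.
$$

The lower bounds cover other Wasserstein orders, divergence balls, moment sets and metrics learned from the same data.

## 4. Structural properties

The first result expresses the potential without solving a transport problem. Let $D(x,r)=\{y\in S:\sigma(x-y)\le r\}$ and
$$
I_\nu(x)=\int_0^2\sqrt{\log\frac1{\nu(D(x,r))}}\;dr .
$$

**Proposition 1 (Size of the optimal price).** *For every prior and every $t\ge0$, outside a set of $\nu$-measure at most $2e^{-t^2/8}$,*
$$
\psi_\nu\le C(I_\nu+1+t)\qquad\text{and}\qquad I_\nu\le C(\psi_\nu+1+t).
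$$

A portfolio is therefore cheap when the prior puts substantial mass on portfolios that track it closely. The proposition is a pointwise consequence of Lemma 3 and the majorizing measure theorem of Fernique (1975) and Talagrand (1987).

**Proposition 2 (Implied prior).** *Scale any norm so that $\mathbb P(\|G\|\le1)=1-\delta$. Let $\nu$ be the law of the almost surely unique maximizer of $G^\top x-\|x\|_*$ over $S$. Then*
$$
\big|\,\|x\|_*-\psi_\nu(x)\big|\le\sqrt{2\log(1/\delta)}\qquad\text{for }\nu\text{-almost every }x .
$$
*For $\Sigma=I$ and the $\ell_\infty$ metric, $\nu$ gives mass at least $1-\delta$ to single-asset positions. For $\Sigma=I$ and the $\ell_1$ metric, it gives mass at least $1-\delta$ to $\{\pm n^{-1/2}\}^n$.*

Every ground metric is thus nearly optimal for some prior. The two examples give a statistical counterpart to the concentration and diversification found by Yadav and Mehra (2026).

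**Proposition 3 (Mahalanobis metrics do not suffice).** *In Model A or B, let $\Sigma=I$ and let $\nu$ be uniform on the coordinate vectors $e_1,\dots,e_n$. Then $p_\nu(e_j)\le(1+\eta)(\sqrt{2\log n}+c+3)$ for all $j$. Every valid ball whose ground norm comes from an inner product has $p(e_j)\ge(1-\eta)\sqrt{n/18}$ for at least half of the assets.*

The last result holds outside Models A and B.

**Proposition 4 (Sub-Gaussian returns).** *Let $N\ge3$, and let the returns be i.i.d. with $\mathbb E\,e^{x^\top(\xi_1-\mu)}\le e^{\sigma(x)^2/2}$ for all $x$. Here $\Sigma$ need not be their covariance. Use the unit ball $K(c+3)$ with $c=\sqrt{\log\log N}+\sqrt{\log(2/\delta)}$. Then the radius $C/\sqrt N$ is valid, and the price is at most $C(\psi_\nu+c+3)$.*

This class contains the Gaussian laws, so the lower bounds of Theorem 3 apply to it.

## 5. Ground metric comparison for long-only portfolios

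An investor may know neither the correlations nor a prior. It is then natural to require that the metric treat all assets alike. Let $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ be the ordered absolute weights, and define
$$
\omega_j=\sqrt{2\log(n/j)},\qquad \|x\|_*^{\rm sort}=\sum_{j=1}^n(\omega_j+c+3)\,|x|_{(j)} .
$$
Norms of this form were introduced in regression by Bogdan et al. (2015). Bellec et al. (2018) analyze similar weights with related bounds on order statistics.

**Theorem 4 (A metric that needs no prior).** *Assume Model A or B.*

*(i) The ball with dual norm $\|\cdot\|_*^{\rm sort}$ and radius $(1+\eta)/\sqrt N$ is valid whenever $\max_j\Sigma_{jj}\le1$. For $x\ge0$ with $\sum_jx_j=1$, it has*
$$
\sqrt N\rho\|x\|_*^{\rm sort}=(1+\eta)\Big(\sum_j\omega_jx_{(j)}+c+3\Big).
$$

*(ii) Suppose a ball with a permutation-invariant ground norm certifies the mean on the simplex when $\Sigma=I$. Then, at every point of the simplex,*
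$$
\sqrt N\rho\|x\|_*\ge(1-\eta)\Big(\sum_j\omega_jx_{(j)}-6\Big).
$$

Table 1 compares this metric with the usual ones. For an $\ell_q$ ground metric, inequality (A.2) forces $\sqrt N\rho$ to be at least the median of the $\ell_q$ norm of the positive part of $G$. This gives the first three rows.

**Table 1.** The quantity $\sqrt N\rho\|x\|_*$ for equal weights on $k$ assets, among balls that certify the mean on the simplex. Returns are Gaussian, $\Sigma=I$, $\delta$ is fixed, $n\to\infty$ and $k=o(n)$. Factors $1+o(1)$ are omitted.

| Ground metric | Value |
|---|---|
| $\ell_1$ | at least $n/(k\sqrt{2\pi})$ |
| $\ell_2$ | at least $\sqrt{n/(2k)}$ |
| $\ell_\infty$ | at least $\sqrt{2\log n}$ |
| Dual of $\Vert\cdot\Vert_*^{\rm sort}$ | $\sqrt{2\log(n/k)}$ |

**Remark 4 (Linear programming).** Without a mean constraint inside the ball, Yadav and Mehra (2026) show that the worst-case expectile is the least $q$ such that
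$$
q\ge(1+\kappa_\tau)\rho\|x\|_*-\hat\mu^\top x+\frac{\kappa_\tau}N\sum_i(-\xi_i^\top x-q)^+ .
$$
By assignment duality, for $x\ge0$,
$$
\|x\|_*^{\rm sort}=\min\Big\{\sum_iu_i+\sum_jv_j:\ u_i+v_j\ge(\omega_j+c+3)x_i\ \text{ for all }i,j\Big\}.
$$
Minimizing the worst-case expectile over the simplex is therefore one linear program with $O(N+n^2)$ constraints.

## 6. Conclusions

In the models considered here, the validity of a Wasserstein ball is governed by one scalar, the deficit of its price. Given a prior over portfolios, the least valid price is a transport potential, up to the stated errors. Conversely, every ground metric corresponds to a prior. The choice of metric is thus a statement about which portfolios the investor expects to hold.

The results concern a single rebalancing date. Theorem 2 needs the covariance or an approximation of it, and we give no efficient algorithm for general priors. The threshold $N_0$ in Model B is not quantified. The additive constants have not been optimized and are not negligible in small markets. We have not tested the metrics on market data.

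## Appendix A. Proofs

We use Gaussian concentration in the following form (Boucheron et al., 2013, Chapters 3 and 5). If $Y$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Y\le L^2$ and $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2L^2/2}$. Hence $\mathbb P(Y\ge\mathbb EY+Lt)\le e^{-t^2/2}$. By Cantelli's inequality,
$$
\mathbb P(Y\le a)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EY\le a+L. \tag{A.1}
$$

### A.1. Proofs of results in Section 2

#### A.1.1. Lemma 1

Assume $x\ne0$. The map $\xi\mapsto-\xi^\top x$ is $\|x\|_*$-Lipschitz, which gives one inclusion.

For the other, take $\xi\sim\hat F$ and couple $\hat L=-\xi^\top x$ optimally with a variable $L$ having the desired law. Choose $z$ with $\|z\|=1$ and $z^\top x=\|x\|_*$. The vector $\xi'=\xi-(L-\hat L)z/\|x\|_*$ has loss $L$, and $\mathbb E\|\xi'-\xi\|=\mathbb E|L-\hat L|/\|x\|_*\le\rho$. ∎

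#### A.1.2. Remark 1

Identify $H$ with its distribution function. On the line, $W_1$ is the $L^1$ distance between distribution functions. For i.i.d. volatilities, Jensen's inequality therefore gives $\mathbb Er_V(h)\le\int\sqrt{H(1-H)}$.

If $H$ is standard normal, comparing a square with its inscribed disc gives $(2H(u)-1)^2\ge1-e^{-u^2/2}$. Hence $\sqrt{H(1-H)}\le\frac12e^{-u^2/4}$, whose integral is $\sqrt\pi$.

If $\mathbb EV_1^4<\infty$, the integral is finite, and Markov's inequality supplies $d$. Chebyshev's inequality gives $\mathbb P(|\bar V-1|>\eta)\le\mathbb EV_1^4/(N\eta^2)$. ∎

### A.2. Proofs of results in Section 3

#### A.2.1. Lemma 2

Theorem 1.1 of Gordon (1985) implies the following. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$, with equality when $i=l$. Then, for all real $a_{ij}$,
$$
\mathbb E\max_i\min_j(X_{ij}+a_{ij})\le\mathbb E\max_i\min_j(Y_{ij}+a_{ij}).
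$$

After a linear change of variables, $\Sigma=I$. Let $\Gamma$ be the matrix with rows $G_i^\top$, and let $\zeta$ be standard normal. Take $\Gamma,\zeta,h,G$ independent. Index rows by $(x,v)\in S\times\mathbb R^N$ and columns by unit vectors $w\in\mathbb R^N$. Set
$$
X=w^\top\Gamma x+\zeta,\qquad Y=w^\top h+G^\top x,\qquad a=r(v)-w^\top v-b(x).
$$
The covariance of $X$ minus that of $Y$ is $(1-w^\top w')(1-x^\top x')$. This is nonnegative and vanishes within a row, so the inequality applies to finite index sets.

Let the columns increase to a dense set, using dominated convergence. Then do the same for the rows, using monotone convergence. Since $r$ is $1$-Lipschitz,
$$
\sup_v\min_w\,[r(v)+w^\top(u-v)]=\sup_v\,[r(v)-\|u-v\|_2]=r(u).
$$
The left side thus tends to $\mathbb E\sup_x[r(\Gamma x)-b(x)]$, and the right side tends to $\mathbb Er(h)+\Delta(b)$. ∎

#### A.2.2. An entropy bound

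Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\mathbb R$ that vanish at $0$. Let $\mathcal L_T$ consist of those with slope $-1$ on $(-\infty,-T]$ and slope $1$ on $[T,\infty)$. For $a\in\{1,2\}$, put $\|f\|_{(a)}=\sup_u|f(u)|/(1+|u|)^a$.

**Lemma 4.** *Let $0<\varepsilon\le1$. The class $\mathcal L$ splits into at most $e^{C/\varepsilon}$ sets of $\|\cdot\|_{(2)}$-diameter at most $3\varepsilon$. The class $\mathcal L_T$ splits into at most $e^{C\log(2+T)/\varepsilon}$ sets of $\|\cdot\|_{(1)}$-diameter at most $3\varepsilon$.*

*Proof.* It suffices to treat $u\ge0$. Put $u_0=0$, $\varepsilon_k=\varepsilon(1+u_k)^a$ and $u_{k+1}=u_k+\varepsilon_k$. Classify $f$ by the integers $\lfloor f(u_k)/\varepsilon_k\rfloor$. Given one of them, the next takes at most four values. Two functions with the same $k$th integer differ by at most $3\varepsilon_k$ on $[u_k,u_{k+1}]$.

For $a=2$, record these integers only while $1+u_k\le2/\varepsilon$. Beyond that range, $|f(u)-g(u)|\le2u\le\varepsilon(1+u)^2$ for all $f,g\in\mathcal L$. At each recorded step, $1/(1+u_k)$ falls by $\varepsilon/(1+\varepsilon(1+u_k))\ge\varepsilon/3$. There are thus at most $3/\varepsilon$ steps.

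For $a=1$, record them while $u_k\le T$. Beyond $T$, the difference of two members of $\mathcal L_T$ is constant. Since $1+u_k=(1+\varepsilon)^k$, there are at most $C\log(2+T)/\varepsilon$ steps. ∎

#### A.2.3. Proof of Theorem 1

*(i) Necessity.* We claim that
$$
\mathbb P\Big(G^\top x\le\frac{p(x)}{1-\eta}\ \text{ for all }x\in A\Big)\ge\frac12. \tag{A.2}
$$
In Model A, conditionally on $V$, the vector $\sqrt N(\hat\mu-\mu)$ has the law of $\bar VG$. Since $p\ge0$, the hypothesis and (2) show that the probability in (A.2) is at least $1-3\delta/2$.

In Model B, the central limit theorem holds uniformly over convex sets (Ranga Rao, 1962). For $N\ge N_0$ the error is at most $\frac14$, which again gives (A.2). In both models, (A.1) completes the proof of (i).

*(ii) Sufficiency in Model A.* For $x\in S$, a shift and a reflection give
$$
\sqrt N\,W_1(\hat F_x,F_x)=r_V(G_1^\top x,\dots,G_N^\top x).
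$$
By the Cauchy–Schwarz inequality,
$$
|r_V(u)-r_V(u')|\le N^{-1/2}\sum_iV_i|u_i-u_i'|\le\bar V\|u-u'\|_2 .
$$
Condition on a value of $V$ in the event (2). Apply Lemma 2 with $r=r_V/(1+\eta)$ and $b=p/(1+\eta)$. The supremum in that lemma has mean at most $d-c=-\sqrt{2\log(2/\delta)}$. It is also a $1$-Lipschitz function of the whitened Gaussian vectors. It is therefore positive with probability at most $\delta/2$, and (1) fails with total probability at most $\delta$.

*(iii) Sufficiency in Model B.* Assume $\mu=0$. For $(x,f)\in S\times\mathcal L$, put
$$
Y_N(x,f)=N^{-1/2}\sum_i\big[f(x^\top\xi_i)-\mathbb Ef(x^\top\xi_1)\big].
$$
By Kantorovich–Rubinstein duality, $\sqrt N\,W_1(\hat F_x,F_x)=\sup_fY_N(x,f)$.

Combine an $\varepsilon$-net of $S$ with Lemma 4. This covers the functions $\xi\mapsto f(x^\top\xi)$ by at most $(3/\varepsilon)^ne^{C/\varepsilon}$ brackets of width $C\varepsilon(1+|\xi|_\Sigma)^2$. The width is square integrable, so the $L^2$ bracketing integral is finite. By Theorem 19.5 of van der Vaart (1998), $Y_N$ converges weakly in the supremum norm to a tight centered Gaussian process $Y$ with the same covariance.

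We have $\operatorname{Var}Y(x,f)\le1$. Since $M\ge1$, we also have $\|(1+|y^\top\xi_1|)^2\|_{L^2}\le4M$ for $y\in S$. Therefore
$$
\|Y(x,f)-Y(y,g)\|_{L^2}\le\sigma(x-y)+4M\|f-g\|_{(2)}. \tag{A.3}
$$

For each $k\ge0$, partition $\mathcal L$ into at most $e^{C2^k}$ cells of $\|\cdot\|_{(2)}$-diameter at most $2^{-k}$. Attach independent standard normal variables to all cells, independently of $G$. Let $\zeta_k(f)$ be the variable of the level-$k$ cell containing $f$, and put $Z_f=\sum_k2^{1-k}\zeta_k(f)$.

If $2^{-k}<\|f-g\|_{(2)}\le2^{1-k}$, then $f$ and $g$ lie in different level-$k$ cells. Such a $k\ge0$ exists for all $f\ne g$, so $\|Z_f-Z_g\|_{L^2}\ge\|f-g\|_{(2)}$. Moreover,
$$
\mathbb E\sup_fZ_f\le\sum_k2^{1-k}\sqrt{C2^{k+1}}\le C_1 .
$$

Now use $(s+s')^2\le(1+\eta)s^2+(1+1/\eta)s'^2$ in (A.3). The increments of $Y$ are dominated in $L^2$ by those of
$$
(1+\eta)\,G^\top x+4M\sqrt{2/\eta}\;Z_f .
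$$
The Sudakov–Fernique inequality states that, for Gaussian processes with equal means, larger increments give a larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Write $\Psi(Y)=\sup_{x,f}[Y(x,f)-p(x)]$. For a suitable universal $C_0$ in the definition of $d$,
$$
\mathbb E\Psi(Y)\le(1+\eta)\,\Delta\Big(\frac p{1+\eta}\Big)+\frac{CM}{\sqrt\eta}\le-c+d-1 .
$$
Gaussian concentration gives $\mathbb P(\Psi(Y)>-1)\le\delta/2$.

The functional $\min\{1,(\Psi+1)^+\}$ is bounded by $1$ and is $1$-Lipschitz in the supremum norm. Weak convergence to a tight limit is uniform over such functionals (van der Vaart and Wellner, 1996, Section 1.12). Hence $\mathbb P(\Psi(Y_N)>0)\le\delta$ for $N\ge N_0(F,\delta)$, with $N_0$ independent of $p$. ∎

#### A.2.4. Lemma 3

The function $\phi$ is locally Lipschitz, and its gradient lies in $S$ almost everywhere. It is therefore $1$-Lipschitz for $|\cdot|_\Sigma$. Also $\psi_\nu(x)\ge\mathbb E[G^\top x-\phi(G)]=0$.

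Let $X=\nabla\phi(G)$, which has law $\nu$. The Fenchel equality gives
$$
\psi_\nu(X)=G^\top X-\phi(G)\quad\text{almost surely}. \tag{A.4}
$$
Thus $\psi_\nu(X)$ is finite. The inequality $\phi_{\psi_\nu}\le\phi$ holds everywhere, with equality at $G$ by (A.4). Hence $\Delta(\psi_\nu)=0$.

For any $b$, (A.4) also gives
$$
\psi_\nu(X)-b(X)=G^\top X-b(X)-\phi(G)\le\phi_b(G)-\phi(G).
$$
The right side is a $2$-Lipschitz function of $\Sigma^{-1/2}G$ with mean $\Delta(b)$. Gaussian concentration gives (3). Markov's inequality with $\theta=t/4$ gives the tail bound. ∎

#### A.2.5. Proof of Theorem 2

*(i) Validity and price.* The variables $\phi(G)$, $\phi(-G)$ and $|G|_\Sigma-\sqrt n$ are $1$-Lipschitz in $\Sigma^{-1/2}G$ and have nonpositive means. Hence $\mathbb P(G\notin K(2))\le3e^{-2}<\frac12$. Let $b$ be the support function of $K(2)$. Since $\phi_b\le0$ on $K(2)$, (A.1) gives $\Delta(b)\le1$.

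By the Lipschitz property,
$$
K(c+3)\supseteq K(2)+\{z:|z|_\Sigma\le c+1\}.
$$
Thus $K(c+3)$ is a symmetric convex body, and its dual norm satisfies
$$
\|x\|_*\ge b(x)+(c+1)\sigma(x). \tag{A.5}
$$
It follows that $\Delta(p_\nu/(1+\eta))\le-c$, and Theorem 1(ii) gives validity.

For $z\in K(c+3)$ and $x\in S$, we have $z^\top x\le\phi(z)+\psi_\nu(x)$ and $z^\top x\le|z|_\Sigma$. Taking the supremum over $z$ gives the bound on $p_\nu$.

*(ii) Pointwise lower bound.* Let $A$ be the set on which the competing ball certifies the mean. Put $b=p/(1-\eta)$ on $A$ and $b=\infty$ elsewhere. Theorem 1(i) gives $\Delta(b)\le1$, and Lemma 3 applies.

*(iii) Other priors.* We may assume that the relative entropy is finite, so $\nu'(A)=1$. With $b$ as in (ii), the Donsker–Varadhan inequality and (3) give
$$
\theta\int(\psi_\nu-b)\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+\theta+2\theta^2 .
$$
Divide by $\theta$ and take the infimum over $\theta>0$. ∎

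#### A.2.6. Proof of Theorem 3

Here $\eta=0$ and $d=\sqrt\pi<2$. For $x\in S$, cash-additivity gives $R_\mu(x)=r_0-\mu^\top x$, where $r_0$ is the risk of a standard normal loss.

*Upper bounds.* Validity makes $U_\nu$ a risk bound. Put $E(x)=\sqrt N\,W_1(\hat F_x,F_x)$. Lemma 1 and the triangle inequality give
$$
\sqrt N\,[U_\nu(x)-R_\mu(x)]\le\Lambda\,[p_\nu(x)+E(x)]. \tag{A.6}
$$
The variable $E(x)$ is $1$-Lipschitz in the whitened sample and has mean at most $2$. This proves the upper bound in (i).

Mixing $F_x$ with $\hat F_x$ produces a law in the projected ball at distance $(E(x)-p_\nu(x))^+/\sqrt N$ from $F_x$. Hence
$$
\sqrt N\,[R_\mu(x)-U_\nu(x)]\le\Lambda\sup_{y\in S}\,(E(y)-p_\nu(y))^+ .
$$
The variable $\sup_y(E(y)-p_\nu(y))$ has nonpositive mean and variance at most $1$. The right side therefore has mean at most $\Lambda$. Apply this at the minimizer $\hat x$ of $U_\nu+k$, compare $\hat x$ with $x$, and use (A.6). This proves the upper bound in (ii).

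*Lower bound in (i).* Draw $\mu\sim\mathcal N(0,s\Sigma/N)$, and put $\beta=\sqrt{s/(1+s)}$. Then $\mu=m-\beta G/\sqrt N$, where $m$ is the posterior mean and $G$ is independent of the sample.

Let $A$ be the set on which $U$ is a risk bound. Define
$$
b(x)=\sqrt N\,[U(x)-R_m(x)]/\beta\quad\text{on }A,
$$
and $b=\infty$ elsewhere. The bound holds throughout $A$ exactly when $\phi_b(G)\le0$.

By Markov's inequality, for a set of samples of probability at least $1-2\delta$, this event has conditional probability at least $\frac12$. For such samples $b\ge0$, because $G^\top x$ has median zero. Also $\Delta(b)\le1$ by (A.1).

Given the sample and $X$, the variable $G^\top X$ is standard normal. For the same samples, (3) therefore gives
$$
\mathbb E\big[e^{\theta(\psi_\nu(X)-b(X)+G^\top X)}\,\big|\,\text{sample}\big]\le e^{\theta+5\theta^2/2}.
$$
Since $\sqrt N[U(X)-R_\mu(X)]=\beta\,[b(X)-G^\top X]$, we obtain
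$$
\mathbb P\Big(\sqrt N\,[U(X)-R_\mu(X)]\le\beta(\psi_\nu(X)-1-t)\Big)\le2\delta+e^{-t^2/10}.
$$
The threshold is at least $\psi_\nu(X)-2-t$ unless $\psi_\nu(X)>1/(1-\beta)$. The probability of that exception tends to zero as $s\to\infty$. The infimum over $\mu$ is at most the average over $\mu$, which proves the claim.

*Lower bound in (ii).* Put $a=2+\sqrt2$, so that $a-1=a/\sqrt2$. Fix a finite menu $A$ and choose the cost $k=(a-1)B/\sqrt N$. Draw $\mu\sim\mathcal N(0,\Sigma/N)$. The posterior mean then has law $\mathcal N(0,\Sigma/(2N))$.

Conditioning on the sample shows that every rule satisfies
$$
\sqrt N\,\mathbb E[R_\mu(\hat x)+k(\hat x)-r_0]\ \ge\ \mathbb E\min_{x\in A}\frac{aB(x)-G^\top x}{\sqrt2}\ =\ -\frac{\Delta_A(aB)}{\sqrt2}.
$$
Attainability provides a rule for which the left side is at most
$$
\mathbb E\min_{x\in A}[aB(x)-G^\top x]=-\Delta_A(aB).
$$
Together these force $\Delta_A(aB)\le0$.

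Let $A$ increase to a countable set over which the graph of $B$ is dense in its full graph. Monotone convergence gives $\Delta(aB)\le0$, and Lemma 3 finishes the proof. ∎

### A.3. Proofs of propositions in Section 4

Write $w(A)=\mathbb E\sup_{x\in A}G^\top x$.

#### A.3.1. Proof of Proposition 1

The majorizing measure theorem (Fernique, 1975; Talagrand, 1987) states that, for nonempty compact $A\subseteq S$,
$$
C^{-1}w(A)\le\inf_m\sup_{x\in A}I_m(x)\le Cw(A),
$$
where $m$ ranges over probability measures on $A$.

If $A$ is finite and $m$ is the image of $\nu$ under a nearest-point map to $A$, then $m(D(x,2r))\ge\nu(D(x,r))$ for $x\in A$. Consequently $w(A)\le C_2\sup_AI_\nu$ for every nonempty $A\subseteq S$.

*(i) Upper bound on $\psi_\nu$.* Put $A_k=\{k-1\le I_\nu<k\}$ for $k\ge1$. Let $b=(C_2+1)k$ on $A_k$, and $b=\infty$ where $I_\nu=\infty$. If $b$ is identically infinite, there is nothing to prove. Otherwise, summing over the nonempty $A_k$ and using concentration,
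$$
\Delta(b)\le\sum_k\mathbb E\Big(\sup_{x\in A_k}G^\top x-w(A_k)-k\Big)^+\le\sum_{k\ge1}\frac{e^{-k^2/2}}k<1 .
$$
Lemma 3 gives $\psi_\nu\le(C_2+1)(I_\nu+1)+1+t$ outside a set of mass $e^{-t^2/8}$.

*(ii) Upper bound on $I_\nu$.* The set $T_k=\{\psi_\nu\le k\}$ is compact. If it is nonempty, then $w(T_k)\le k$, because $\Delta(\psi_\nu)=0$. Choose probability measures $m_k$ with $I_{m_k}\le Ck$ on $T_k$. Their mixture $m=\sum_{k\ge1}2^{-k}m_k$ satisfies $I_m\le C(\psi_\nu+1)$.

If $x\in D(y,r/2)$, then $D(x,r)\supseteq D(y,r/2)$. Fubini's theorem therefore gives
$$
\int\frac{m(D(x,r/2))}{\nu(D(x,r))}\,\nu(dx)=\int m(dy)\int_{D(y,r/2)}\frac{\nu(dx)}{\nu(D(x,r))}\le1 .
$$
Put $r_j=2^{1-j}$. By Markov's inequality and a union bound, outside a set of mass $e^{-t^2}$,
$$
m(D(x,r_{j+1}))\le2^je^{t^2}\,\nu(D(x,r_j))\quad\text{for all }j\ge1 .
$$
For such $x$, comparing the integrals with their dyadic sums gives
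$$
I_\nu(x)\le\sum_{j\ge1}r_j\Big(\sqrt{\log\frac1{m(D(x,r_{j+1}))}}+\sqrt{j\log2}+t\Big)\le4I_m(x)+C+2t .
$$
This proves the second inequality. ∎

#### A.3.2. Proof of Proposition 2

Let $b=\|\cdot\|_*$ on $S$. Every maximizer in the definition of $\phi_b(z)$ is a subgradient at $z$. The maximizer at $G$ is therefore almost surely $\nabla\phi_b(G)$. Uniqueness gives $\phi=\phi_b-\Delta(b)$. By (A.4), $\psi_\nu=b+\Delta(b)$ holds $\nu$-almost everywhere.

We have $\mathbb P(\phi_b(G)>0)=\delta$. Inequality (A.1) and the concentration bound then give $-\sqrt{2\log(1/\delta)}\le\Delta(b)\le1$. This proves the first claim, since $\sqrt{2\log(1/\delta)}>1$.

Suppose that $\Sigma=I$ and the unit ball is a polytope. For $z$ inside it, $-\phi_b(z)$ is the distance to the boundary, and a facet normal is a maximizer. The unit facet normals of the cube are $\pm e_j$. Those of the cross-polytope form the set $\{\pm n^{-1/2}\}^n$. ∎

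#### A.3.3. Proof of Proposition 3

By symmetry, $\phi(z)=\max_jz_j-\mathbb E\max_jG^\top e_j$. Hence $\psi_\nu(e_j)\le\sqrt{2\log n}$, and Theorem 2(i) gives the first claim.

Now let $\|z\|^2=z^\top\Theta z$, scaled so that $\sqrt N\rho=1-\eta$. By (A.2), $\mathbb P(\|G\|\le1)\ge\frac12$. The absolute value of a standard normal variable has median above $\frac23$, so the largest eigenvalue of $\Theta$ is at most $\frac94$. By (A.1),
$$
\operatorname{tr}\Theta=\mathbb E\|G\|^2\le(5/2)^2+9/4<9 .
$$
At least half of the diagonal entries of $\Theta$ are therefore at most $18/n$. For these, $\|e_j\|_*\ge1/\|e_j\|\ge\sqrt{n/18}$. ∎

#### A.3.4. Proof of Proposition 4

Assume $\mu=0$, and let $A=\{x:\|x\|_*\le c+1\}$. By (A.5), $\sigma\le1$ on $A$. Since $\mathbb P(\|G\|\le1)\ge\frac12$, (A.1) gives $w(A)\le c+2$.

Put $T=\sqrt{\log N}$. Write $W_1$ as the integral of the absolute difference of the distribution functions. Outside $[-T,T]$, bound this difference by the sum of the two tail probabilities. With $Y_N$ defined as in Section A.2.3, this gives, for $x\in A$,
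$$
\sqrt N\,W_1(\hat F_x,F_x)\le\sup_{f\in\mathcal L_T}Y_N(x,f)+2\sqrt N\,\mathbb E(|x^\top\xi_1|-T)^+ .
$$
The last term is at most $4$, by the sub-Gaussian tail bound.

We have $Y_N(0,f)=0$ and
$$
|f(x^\top\xi)-g(y^\top\xi)|\le|(x-y)^\top\xi|+\|f-g\|_{(1)}\,(1+|y^\top\xi|).
$$
Thus $Y_N$ has sub-Gaussian increments on $A\times\mathcal L_T$ for the metric $C[\sigma(x-y)+\|f-g\|_{(1)}]$, whose diameter is bounded by a universal constant.

The generic chaining tail bound (Vershynin, 2018, Section 8.5), applied to products of admissible sequences, gives with probability at least $1-\delta$,
$$
\sup Y_N\le C\Big(\gamma_2(A,\sigma)+\gamma_2(\mathcal L_T,\|\cdot\|_{(1)})+\sqrt{\log(2/\delta)}\Big).
$$
Here $\gamma_2$ is Talagrand's functional. The majorizing measure theorem bounds the first term by $Cw(A)$. Dudley's integral and Lemma 4 bound the second by $C\sqrt{\log(2+T)}$.

Hence $\sqrt N\,W_1(\hat F_x,F_x)\le C(c+1)$ on $A$, and validity follows by homogeneity. The price bound follows as in Theorem 2(i). ∎

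### A.4. Proof of Theorem 4

*(i) Validity.* Suppose that $|G|_{(j)}>\omega_j+2$ for some $j$, and put $l=\lfloor\omega_j\rfloor$. Then at least $j=ne^{-\omega_j^2/2}>ne^{-(l+1)^2/2}$ coordinates exceed $l+2$ in absolute value.

Whatever the correlations, the expected number of such coordinates is at most $ne^{-(l+2)^2/2}$. By Markov's inequality, the event has probability at most
$$
\sum_{l\ge0}e^{-l-3/2}<\tfrac12 .
$$
The rearrangement inequality and (A.1) now give $\Delta(b)\le1$ for $b(x)=\sum_j(\omega_j+2)|x|_{(j)}$. Since $\sigma(x)\le\|x\|_1$, we have $\|x\|_*^{\rm sort}\ge b(x)+c+1$ on $S$. Theorem 1(ii) applies.

*(ii) Lower bound.* Let $a_1\ge\dots\ge a_n$ be the expected order statistics of $n$ independent standard normal variables. Apply Theorem 1(i) to the set of permutations of $x/\|x\|_2$. Since $\|x\|_2\le1$,
$$
\frac{\sqrt N\rho\|x\|_*}{1-\eta}\ge\sum_ja_jx_{(j)}-1 .
$$
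The decreasing rearrangement of $x$ is a convex combination of vectors with equal weights on the first $k$ coordinates. It therefore suffices to show that
$$
\frac1k\sum_{j\le k}a_j\ge\frac1k\sum_{j\le k}\omega_j-5\qquad(1\le k\le n).
$$

Put $m=\lfloor n/k\rfloor$ and $u=\sqrt{2\log m}$. Jensen's inequality and $k!\ge(k/e)^k$ give
$$
\frac1k\sum_{j\le k}\omega_j\le\sqrt{2\log(en/k)}\le\sqrt{2\log(2em)}\le u+2 .
$$
Taking the maximum in each of $k$ disjoint blocks of size $m$ shows that $\frac1k\sum_{j\le k}a_j$ is at least the expected maximum of $m$ independent standard normal variables.

It remains to show that this expectation is at least $u-3$. This is clear for $m=1$. For $m\ge2$ we have $u\ge1$, so the normal density on $[u-2,u]$ is at least $1/(m\sqrt{2\pi})$. The maximum is then below $u-2$ with probability at most $e^{-2/\sqrt{2\pi}}<\frac12$. Applying (A.1) to its negative completes the proof. ∎
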